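# CRITICAL EXPONENTS FOR SIGNAL RECOVERY IN $L^p$ AND THE TWO-SIDED STEKLOV PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Papoulis–Gerchberg iteration for restoring lost data is studied for signals in $L^p(\mathbb R)$, $1<p<\infty$, with frequencies in an interval. Consider the operator which multiplies by a translation-bounded measure and then limits the band. Its spectral radius in $L^p$ is shown to be at most $\csc(\pi/p)$ times its $L^2$ norm on any wider concentric band, and this constant is best possible. In particular, when a signal is oversampled by an even factor $m\ge4$, the iteration converges for all patterns of lost samples at least $m$ places apart if and only if $\sin(\pi/p)>1/(m-1)$. The normal operator of weighted least squares is invertible in $L^p$ for all weights $1\le w\le\kappa$ if and only if $|1/p-1/2|<\beta/\pi$, where $\beta\in(0,\pi/2)$ solves $\tan\beta-\beta=\pi/(\kappa-1)$. The same ideas give the exact order of growth in Steklov's problem with two-sided bounds. The largest uniform norm of the $n$th orthonormal polynomial on the circle, over all weights $1\le w\le\kappa$, is comparable to $n^{1/2-\beta/\pi}$.

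**Keywords.** Uncertainty principles, signal recovery, band-limited functions, orthogonal polynomials, Steklov problem

## 1. Introduction

A band-limited signal which has been lost on a set $T$ can often be restored by alternately limiting the band and reinserting the known values. This is the iteration of Gerchberg [9] and Papoulis [17]. In [7], Donoho and Stark used their uncertainty principle to show that it is stable in $L^2$ when $T$ has small measure. Donoho and Logan [6] replaced the measure of $T$ by its Nyquist density, the largest proportion of a Nyquist interval that $T$ occupies.

In [10], Goh and Goodman carried the uncertainty principle and the iteration over to Banach spaces. In $L^p(\mathbb R)$ their condition for recovery is $|T|^{1/p}\|H\|_q<1$, where $H$ is the kernel of the ideal low-pass filter and $\frac1p+\frac1q=1$. This leaves open what happens when losses recur for all time, so that $|T|=\infty$. The difficulty is that $H$ is not integrable. Iterations built on well-localized kernels work in every $L^p$ for sufficiently dense data [8], [16]. For the ideal filter, interpolation gives an interval of exponents around $2$, but not its true endpoints.

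In Theorem 2.1 we give a criterion, stated entirely in $L^2$, for invertibility in $L^p$. It implies a sharp bound for the spectral radius of the iteration (Theorem 2.2). When the loss is described by an arbitrary positive measure and $p\ne2$, this gives the exact Nyquist density below which the iteration always converges (Theorem 3.1). It also gives the exact range of $p$ for separated missing coefficients in a cardinal series oversampled by an even factor $m\ge4$ (Corollary 3.1). For sets $T$ we obtain necessary and sufficient conditions which agree asymptotically at small density. We also show that $p=2$ is the only exponent which works for every $T$ with thick complement (Corollary 3.2).

Our second tool is a sharp inequality for nonnegative band-limited functions (Theorem 2.3). For $\kappa>1$, define $\beta$ and $\gamma$ by
$$
\tan\beta-\beta=\frac{\pi}{\kappa-1},\quad 0<\beta<\frac\pi2,\qquad \gamma=\frac12-\frac\beta\pi. \tag{1.1}
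$$
Theorem 3.2 shows that $1/\gamma$ and its conjugate are the critical exponents for least squares recovery with weights $1\le w\le\kappa$.

This has a consequence for orthogonal polynomials. Steklov conjectured that orthonormal polynomials stay bounded when the weight is bounded below, and Rakhmanov [18] disproved this. Under a lower bound alone, Aptekarev, Denisov and Tulyakov [2] showed that the largest uniform norm in degree $n$ has order $n^{1/2}$. Under the bounds $1\le w\le\kappa$, an argument of Nazarov using a Neumann series in $L^p$ gives a smaller power of $n$, and Denisov showed that power growth does occur. See [4] for both results, and [1], [5] for wider classes of weights. The exponents in those upper and lower bounds differ, and to our knowledge the true exponent has not been determined for any $\kappa>1$. Theorem 4.1 shows that the order is exactly $n^\gamma$, where the weight is allowed to depend on $n$.

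Two of our devices are adapted from the theory of the Riesz projection. Analytic functions with values in a sector are used as weights in [13] and in the theory of Toeplitz operators [3]. Power functions are used to locate the spectrum produced by a jump in [11]. The constant $\csc(\pi/p)$ in our results is the norm of the Riesz projection [14], although we do not use this fact.

## 2. Uncertainty principles

Throughout, $1<p<\infty$, $\frac1p+\frac1q=1$ and $\tau_p=|\cot(\pi/p)|$. The letters $c,C$ denote positive constants which may change from line to line.

A function has *frequencies in* $I$ if its Fourier transform is supported in $I$, the frequency of $e^{i\xi t}$ being $\xi$. Let $\mathcal B^p_b$ be the space of functions in $L^p(\mathbb R)$ with frequencies in $[-b,b]$. After a dilation and a modulation our band is $[-\pi,\pi]$, and we put
$$
\mathcal B^p=\mathcal B^p_\pi,\qquad H(t)=\frac{\sin\pi t}{\pi t},\qquad Pf=H*f.
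$$
We use the following standard facts. The Fourier projections $P_I$ onto intervals $I$ are uniformly bounded on $L^p$. Bernstein's inequality $\|f'\|_p\le b\|f\|_p$ holds on $\mathcal B^p_b$. The spaces $\mathcal B^p$ increase with $p$, and $\mathcal B^q$ is the dual of $\mathcal B^p$ under the pairing $\int fg$.

Every $f\in\mathcal B^p_{2\pi}$ is reproduced by convolution with a fixed Schwartz function. So with $I_j=[j,j+1)$, Young's inequality for sequences gives
$$
\|f\|_p^p\le\sum_j\sup_{I_j}|f|^p\le C\sum_j\Big(\int_{I_j}|f|\Big)^p\le C\|f\|_p^p. \tag{2.1}
$$
We consider locally finite complex measures $\mu$ whose *Nyquist density*
$$
D(\mu)=\sup_{t\in\mathbb R}|\mu|([t,t+1))
$$
is finite. By (2.1),
$$
\int|fg|\,d|\mu|\le CD(\mu)\|f\|_p\|g\|_q,\qquad f\in\mathcal B^p_{2\pi},\ g\in\mathcal B^q_{2\pi}. \tag{2.2}
$$
Hence a bounded operator $S_\mu$ on $\mathcal B^p$ is defined by
$$
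\int (S_\mu f)\,g\,dt=\int fg\,d\mu,\qquad g\in\mathcal B^q. \tag{2.3}
$$
Explicitly, $S_\mu f=H*(f\mu)$. The transpose of $S_\mu$ on $\mathcal B^p$ is $S_\mu$ on $\mathcal B^q$, so the two have the same spectrum. A bounded function $w$ is identified with the measure $w\,dt$, and a set $T$ with $\chi_T\,dt$.

We begin with the general criterion.

**Theorem 2.1.** *Let $D(\mu)<\infty$. Suppose that for some $b>\pi$ and $\delta>0$, and for both choices of sign,*
$$
\operatorname{Re}\int f\,\overline{\big(f\pm\tau_pf'/\pi\big)}\,d\mu\ge\delta\|f\|_2^2,\qquad f\in\mathcal B_b^2. \tag{2.4}
$$
*Then $S_\mu$ is invertible on $\mathcal B^p$. The norm of its inverse is bounded in terms of $p$, $b$, $\delta$ and an upper bound for $D(\mu)$.*

**Proof:** For $p=2$, (2.4) says that $S_\mu$ is coercive. By transposition we may therefore suppose that $p>2$. Let $\alpha=p/(p-2)$, so that
$$
\alpha>1,\qquad \frac1\alpha+\frac2p=1,\qquad \tau_p=\tan\frac{\pi}{2\alpha}.
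$$
We may assume $b\le2\pi$. By (2.2) and Bernstein's inequality, there is $\theta\in(1/\alpha,1)$ such that
$$
\operatorname{Re}\int f\,\overline{\big(f+\tau f'/\pi\big)}\,d\mu\ge\frac\delta2\|f\|_2^2,\qquad f\in\mathcal B^2_b,\quad |\tau|\le\tan\frac{\pi\theta}2. \tag{2.5}
$$

Take $f\in\mathcal B^p$ with $\|f\|_p=1$. We shall construct a test function showing that $\|S_\mu f\|_p\ge c$.

Fix a Schwartz function $\chi$ with $\|\chi\|_2=1$ whose Fourier transform is even, nonnegative and supported in $[-\frac12,\frac12]$. Then $\chi$ is real and even, and it is positive on $[-1,1]$. For an integer $L>1/(b-\pi)$, put $\chi_L(t)=L^{-1/2}\chi(t/L)$ and $K=\chi_L^2$. Constants below do not depend on $L$.

Let $E=K*|f|^2$. On each interval $J=[lL,(l+1)L)$, $l\in\mathbb Z$, we have $E\ge cL^{-1}\int_J|f|^2$. Since $p>2$, (2.1) gives
$$
\|E\|_{p/2}^{p/2}\ge cL^{1-p/2}\sum_j\Big(\int_{I_j}|f|^2\Big)^{p/2}\ge cL^{1-p/2}.
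$$
So there is $v\ge0$ with $\|v\|_\alpha=1$ and $\int vE\ge cL^{-1/\alpha}$.

The function $V=v^{1/\theta}$ lies in $L^{\alpha\theta}$, and $\alpha\theta>1$. Let $\widetilde V$ be its conjugate function. By M. Riesz's theorem, $h_0=(V+i\widetilde V)^\theta$ lies in the Hardy space $H^\alpha$ of the upper half-plane, and
$$
\|h_0\|_\alpha\le C,\qquad |\arg h_0|\le\frac{\pi\theta}2,\qquad \operatorname{Re}h_0\ge cv.
$$
Then $h=K*h_0$ has frequencies in $[0,1/L]$, with $\|h\|_\alpha\le C$ and $\|h'\|_\alpha\le C/L$. Define
$$
f_1=\tfrac12(f+if'/\pi),\qquad f_2=\tfrac12(f-if'/\pi),
$$
$$
g=hf_1+\overline hf_2=(\operatorname{Re}h)f-(\operatorname{Im}h)f'/\pi.
$$
By Hölder's inequality, $g\in\mathcal B^q_{2\pi}$ and $\|g\|_q\le C$.

We first check that $g$ almost stays in the band. Let $I=[\pi-1/L,\pi]$. The function $h(f_1-P_If_1)$ has frequencies in $[-\pi,\pi]$. Also
$$
P_If_1=\frac i{2\pi}e^{i\pi t}\big(e^{-i\pi t}P_If\big)',
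$$
so $\|P_If_1\|_p\le C/L$ by Bernstein's inequality. The term $\overline hf_2$ is treated in the same way at the other end of the band. Thus
$$
\|g-Pg\|_q\le C/L. \tag{2.6}
$$

Next, for $s\in\mathbb R$ the function $u_s=\chi_L(\cdot-s)f$ lies in $\mathcal B^2_b$, and
$$
\|u_s\|_2^2=E(s),\qquad u_s\overline{u_s'}=K(\cdot-s)f\overline{f'}+\tfrac12K'(\cdot-s)|f|^2.
$$
Apply (2.5) to $u_s$ with $\tau=-\operatorname{Im}h_0(s)/\operatorname{Re}h_0(s)$, multiply by $\operatorname{Re}h_0(s)$, and integrate in $s$. This gives
$$
\operatorname{Re}\int f\overline g\,d\mu-\frac1{2\pi}\operatorname{Re}\int(\operatorname{Im}h')|f|^2\,d\mu\ge\frac\delta2\int E\operatorname{Re}h_0\ge cL^{-1/\alpha}.
$$
The second integral on the left is $O(1/L)$ by (2.2). So by (2.2), (2.3) and (2.6),
$$
C\|S_\mu f\|_p\ge\Big|\int f\,\overline{Pg}\,d\mu\Big|\ge cL^{-1/\alpha}-CL^{-1}.
$$
Since $\alpha>1$, fixing $L$ large gives $\|S_\mu f\|_p\ge c$.

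Finally, $\operatorname{Re}\int f\overline{f'}\,dt=0$ on $\mathcal B_b^2$. Hence the measures $(1-s)\,dt+s\mu$, $0\le s\le1$, satisfy (2.4) with $\min(1,\delta)$ in place of $\delta$. The corresponding operators are uniformly bounded below and join the identity to $S_\mu$. By the method of continuity, $S_\mu$ is invertible. ■

Let $R_p(\mu)$ be the spectral radius of $S_\mu$ on $\mathcal B^p$. We compare it with the $L^2$ quantities
$$
\Lambda_b(\mu)=\sup\Big\{\Big|\int f\overline g\,d\mu\Big|: f,g\in\mathcal B^2_b,\ \|f\|_2=\|g\|_2=1\Big\},\qquad \Lambda(\mu)=\inf_{b>\pi}\Lambda_b(\mu).
$$
For a set $T$, the number $\Lambda_b(T)$ is the supremum of the fraction of its energy that a signal in $\mathcal B^2_b$ can place on $T$.

**Theorem 2.2.** *If $D(\mu)<\infty$, then*
$$
R_p(\mu)\le\Lambda(\mu)\csc\frac\pi p. \tag{2.7}
$$
*If in addition $\mu\ge0$, then*
$$
R_p(\mu)\le\frac{\Lambda(\mu)}2\Big(1+\csc\frac\pi p\Big)\le D(\mu)\Big(1+\csc\frac\pi p\Big). \tag{2.8}
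$$

**Proof:** For $f\in\mathcal B^2_b$,
$$
\|f\pm\tau_pf'/\pi\|_2^2=\|f\|_2^2+\tau_p^2\|f'\|_2^2/\pi^2\le(1+\tau_p^2b^2/\pi^2)\|f\|_2^2.
$$
The last factor in parentheses tends to $\csc^2(\pi/p)$ as $b\downarrow\pi$. So if $|\zeta|>\Lambda(\mu)\csc(\pi/p)$, the measure $dt-\zeta^{-1}\mu$ satisfies (2.4) for some $b>\pi$ and $\delta>0$. Then $\zeta-S_\mu$ is invertible, which proves (2.7).

If $\mu\ge0$ and $\lambda=\Lambda(\mu)/2$, then $\Lambda(\mu-\lambda\,dt)\le\lambda$. Applying (2.7) to $\mu-\lambda\,dt$ gives the first inequality in (2.8).

The second inequality is the large sieve, as used in [6]. If the points $t_j$ are at least $1$ apart, then by [15],
$$
\int_{-b}^b\Big|\sum_j z_je^{it_j\xi}\Big|^2d\xi\le(2b+2\pi)\sum_j|z_j|^2 .
$$
By duality, $\sum_j|f(t_j)|^2\le(1+b/\pi)\|f\|_2^2$ on $\mathcal B^2_b$. Write $\mu$ as the image of Lebesgue measure on an interval under a nondecreasing function $t(s)$, and take $\rho>D(\mu)$. For each $s$, those of the points $t(s+j\rho)$, $j\in\mathbb Z$, which are defined are at least $1$ apart. Integrating over $0\le s<\rho$ gives $\Lambda_b(\mu)\le\rho(1+b/\pi)$. Hence $\Lambda(\mu)\le2D(\mu)$. ■

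The extreme cases are periodic patterns with a single slip of half a period. Let $\nu$ be a real, even, $1$-periodic measure with Fourier series $\sum a_ke^{2\pi ikt}$. We call a locally finite measure $\mu$ a *dislocation* of $\nu$ if, for some $t_0\ge0$, it agrees with $\nu$ on $(t_0,\infty)$ and with the translate of $\nu$ by $\frac12$ on $(-\infty,-t_0)$.

We shall use the following identity for $0<\vartheta<1$, $\epsilon=\pm1$ and $G\in\mathbb C\setminus\{0\}$:
$$
\arg G=-\frac\pi4+\frac{\epsilon\pi\vartheta}2\quad\Longrightarrow\quad \epsilon\,\overline G=G\csc\pi\vartheta+i\,\overline G\cot\pi\vartheta. \tag{2.9}
$$
It follows on dividing by $\overline G$, since $G/\overline G=\epsilon\sin\pi\vartheta-i\cos\pi\vartheta$.

**Lemma 2.1.** *Let $\mu$ be a dislocation of $\nu$ and let $p\ne2$. The spectrum of $S_\mu$ on $\mathcal B^p$ contains $a_0+sa_1$ for every $s\in[1,\csc(\pi/p)]$.*

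**Proof:** We may suppose that $p>2$. Take $1/p<\vartheta\le1/2$ and $\psi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. The classical formula for the Fourier transform of a power gives, as $|t|\to\infty$,
$$
G(t):=\frac{e^{-i\pi/4}}{\Gamma(\vartheta)}\int_0^1\psi(\xi)\xi^{\vartheta-1}e^{it\xi}\,d\xi=|t|^{-\vartheta}e^{-i\pi/4+i\pi\vartheta(\operatorname{sgn}t)/2}+O(t^{-2}).
$$
Thus $f=e^{-i\pi t}G+e^{i\pi t}\overline G$ lies in $\mathcal B^p$ but not in $\mathcal B^q$. Put
$$
V=G\csc\pi\vartheta+i\,\overline G\cot\pi\vartheta,\qquad f^\sharp=e^{i\pi t}V+e^{-i\pi t}\overline V.
$$
By (2.9), $f(t)\operatorname{sgn}t-f^\sharp(t)=O((1+|t|)^{-2})$.

Let $\nu_0$ and $\nu_1$ be the parts of $\nu$ with even and odd $k$. Outside a compact set, $\mu=\nu_0+(\operatorname{sgn}t)\nu_1$. Hence
$$
f\mu=f\nu_0+f^\sharp\nu_1+\lambda
$$
for a finite measure $\lambda$. Only the term $k=0$ of $f\nu_0$ and the terms $k=\pm1$ of $f^\sharp\nu_1$ have frequencies meeting $[-\pi,\pi]$. Since $G$ has frequencies in $[0,1]$,
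$$
S_\mu f=a_0f+a_1P\big(e^{-i\pi t}V+e^{i\pi t}\overline V\big)+H*\lambda=\zeta f+H*\lambda,
$$
where $\zeta=a_0+a_1\csc\pi\vartheta$.

Now $H*\lambda\in\mathcal B^q$. If $S_\mu-\zeta$ were invertible on $\mathcal B^p$, it would also be invertible on $\mathcal B^q\subset\mathcal B^p$, and this would force $f\in\mathcal B^q$. So $\zeta$ is in the spectrum. The case $\vartheta=1/p$ follows because the spectrum is closed. ■

For example, put
$$
X=\{0,1,2,\dots\}\cup\{-\tfrac32,-\tfrac52,\dots\},\qquad \mu_X=\sum_{t\in X}\delta_t. \tag{2.10}
$$
Here $D(\mu_X)=a_0=a_1=1$. So for $p\ne2$, the measure $\mu_X$ gives equality throughout (2.8), and $\mu_X-dt$ gives equality in (2.7). For $p=2$, Lebesgue measure gives equality in (2.7).

When $\mu$ is real, (2.4) involves only $F=|f|^2$ and its derivative. The next result measures how far the derivative of such a function can outweigh the function itself. We write $y_+=\max(y,0)$.

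**Theorem 2.3.** *Let $\tau>0$, and let $F\ge0$ be a trigonometric polynomial of degree at most $n$, where $n\ge1$. Then*
$$
\int_0^{2\pi}\Big(\frac{\tau F'}n-F\Big)_+dx\le\frac{\tau-\arctan\tau}\pi\int_0^{2\pi}F\,dx, \tag{2.11}
$$
*with equality for $F=1+\cos nx$. The same inequality holds for $0\le F\in\mathcal B^1_\sigma$, $\sigma>0$, with $\sigma$ in place of $n$ and integrals over $\mathbb R$.*

**Proof:** Normalize so that $\int F=2\pi$. The left side of (2.11) is convex and continuous in $F$. So it suffices to treat extreme points of the compact convex set of normalized nonnegative polynomials.

An extreme point has $2n$ zeros per period, counted with multiplicity. Otherwise $F=F_0F_1$, where $F_0\ge0$ has degree less than $n$ and $F_1>0$. Then $F$ is the midpoint of the admissible polynomials $F\pm\epsilon F_0(\cos x-a)$, for a suitable $a$ and small $\epsilon$.

By continuity we may therefore assume that $F=A^2$, where $A$ is a real multiple of $\prod_{j=1}^n\sin\frac{x-x_j}2$ and the $x_j$ are distinct modulo $2\pi$. The function
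$$
u=\frac{F'}{nF}=\frac1n\sum_{j=1}^n\cot\frac{x-x_j}2
$$
has $u'<0$ and runs from $+\infty$ to $-\infty$ between consecutive zeros of $F$. For $s\in\mathbb R$, let $y_j=y_j(s)$ be the $n$ solutions of $u=s$ in a period, and put
$$
N(s)=\sum_jF(y_j),\qquad M(s)=\sum_j\frac{F(y_j)}{|u'(y_j)|}.
$$
Then $M(s)\,ds$ is the image of $F\,dx$ under $u$, and $N(s)\to0$ as $|s|\to\infty$. Differentiation gives
$$
N'(s)=-nsM(s). \tag{2.12}
$$

We claim that for every $s$,
$$
\sum_jF(y_j)|u'(y_j)|\le n^2. \tag{2.13}
$$
Let $B=2A'/n-sA=(u-s)A$. Both $e^{inx/2}A$ and $e^{inx/2}B$ are polynomials of degree $n$ in $e^{ix}$, and the second has the simple zeros $e^{iy_j}$. Partial fractions give
$$
\frac1{u-s}=\frac AB=\text{const}+\sum_j\frac1{2u'(y_j)}\cot\frac{x-y_j}2.
$$
Differentiating and multiplying by $B^2$, we obtain
$$
F|u'|=\sum_j\frac{B_j^2}{|u'(y_j)|},\qquad B_j(x)=\frac{B(x)}{2\sin\frac{x-y_j}2}.
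$$
Each $B_j$ is a combination of $n$ orthogonal exponentials. So by the Cauchy–Schwarz inequality,
$$
F(y_j)u'(y_j)^2=B_j(y_j)^2\le\frac n{2\pi}\int B_j^2.
$$
The left side of (2.13) is therefore at most $\frac n{2\pi}\int F|u'|$. Since $Fu=F'/n$ is smooth and periodic, and $A$ has frequencies in $[-n/2,n/2]$,
$$
\int F|u'|=\int F'u=\frac4n\int A'^2\le n\int A^2=2\pi n.
$$
This proves (2.13).

By (2.13) and Cauchy–Schwarz, $N^2\le n^2M$. Put $Y=2n/N$. Then (2.12) gives, for $s\ne0$,
$$
\frac{Y'}{2s}=\frac{n^2M}{N^2}\ge1,\qquad M=\frac{2Y'}{sY^2}.
$$
Thus $Y$ is monotone on each half-line, and $Y(s)\ge Y(0)+s^2$. Using $Y$ as the variable on each half-line, we find
$$
2\pi=\int_{\mathbb R}M\,ds\ge4\int_{Y(0)}^\infty\frac{dY}{Y^2\sqrt{Y-Y(0)}}=2\pi Y(0)^{-3/2}.
$$
Hence $Y(0)\ge1$, and so $N(s)\le2n/(1+s^2)$. By (2.12) and an integration by parts, the left side of (2.11) equals
$$
\int_{1/\tau}^\infty(\tau s-1)M\,ds=\frac1n\int_{1/\tau}^\infty\frac{N}{s^2}\,ds\le\int_{1/\tau}^\infty\frac{2\,ds}{s^2(1+s^2)}=2(\tau-\arctan\tau).
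$$
This proves (2.11). For $F=1+\cos nx$ we have $N(s)=2n/(1+s^2)$, so equality holds.

For $0\le F\in\mathcal B^1_\sigma$, the periodization $\sum_kF(t+2\pi nk/\sigma)$ is a nonnegative trigonometric polynomial of degree at most $n$ in $\sigma t/n$. Apply (2.11) to it and let $n\to\infty$, using $F,F'\in L^1$. ■

**Corollary 2.1.** *Let $F$ be as in Theorem 2.3, let $\tau\ge0$, and let $1\le w\le\kappa$. Then*
$$
\int w\Big(F\pm\frac{\tau F'}n\Big)\ge\Big(1-\frac{\kappa-1}\pi(\tau-\arctan\tau)\Big)\int F. \tag{2.14}
$$
*In particular, with $\beta$ as in (1.1),*
$$
\Big|\int wF'\Big|\le n\cot\beta\int wF. \tag{2.15}
$$
*On the line, $n$ is replaced by $\sigma$.*

**Proof:** For real $y$ we have $wy\ge y-(\kappa-1)(-y)_+$. Since $\int F'=0$, (2.14) follows from Theorem 2.3 applied to $F$ and to its reflection. Taking $\tau=\tan\beta$ gives (2.15). ■

## 3. Signal recovery

Suppose that $f\in\mathcal B^p$ is to be recovered from $r=f-S_\mu f+\eta$, where $\mu\ge0$ describes the loss and $\eta\in\mathcal B^p$ is noise. The iteration is
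$$
f^{(0)}=r,\qquad f^{(k)}=r+S_\mu f^{(k-1)}. \tag{3.1}
$$
For a set $T$, this is the iteration of [10, Section 3] with $Q$ equal to multiplication by $\chi_T$, after $P$ has been applied to the data and to each iterate.

We call (3.1) *convergent in $L^p$* if it converges for every $r\in\mathcal B^p$. In that case $I-S_\mu$ is bijective, and the powers of $S_\mu$ are bounded by the uniform boundedness principle. So convergence fails whenever the spectrum of $S_\mu$ meets $[1,\infty)$.

**Theorem 3.1.** *Let $\mu\ge0$ with $D(\mu)<\infty$, and suppose that*
$$
\Lambda(\mu)<\frac{2\sin(\pi/p)}{1+\sin(\pi/p)}\qquad\text{or}\qquad D(\mu)<\frac{\sin(\pi/p)}{1+\sin(\pi/p)}. \tag{3.2}
$$
*Then (3.1) converges geometrically in $L^p$. Its limit $f^*$ satisfies $\|f-f^*\|_p\le C\|\eta\|_p$, where $C$ depends only on $\mu$ and $p$. For each $p\ne2$ there is a positive measure giving equality in both conditions (3.2) for which (3.1) is not convergent in $L^p$.*

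**Proof:** By (2.8), $R_p(\mu)<1$. So the iterates converge geometrically to $f^*=f+(I-S_\mu)^{-1}\eta$.

For the last assertion, take $\mu=\rho\mu_X$ with $\rho=(1+\csc(\pi/p))^{-1}$. Then $D(\mu)=\rho$ and $\Lambda(\mu)=2\rho$, and $1$ is in the spectrum by Lemma 2.1. ■

We first apply this to missing coefficients. For an integer $m\ge1$, each $f\in\mathcal B^p$ has the cardinal expansion
$$
f=\frac1m\sum_{j\in\mathbb Z}f(j/m)H(\cdot-j/m).
$$
If the terms with $j\in J$ are lost, the remaining sum is $f-S_\mu f$, where $\mu=\frac1m\sum_{j\in J}\delta_{j/m}$.

**Corollary 3.1.** *Let $m\ge4$ be even. The iteration (3.1) is convergent in $L^p$ for every $J\subset\mathbb Z$ whose elements are at least $m$ apart if and only if*
$$
\sin\frac\pi p>\frac1{m-1}.
$$

**Proof:** Here $D(\mu)\le1/m$, so Theorem 3.1 gives sufficiency. Since $m$ is even, $J=mX$ is admissible. If the inequality fails, then $p\ne2$, and for this $J$ the spectrum contains $(1+\csc(\pi/p))/m\ge1$. ■

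We next consider signals lost on a measurable set $T$. A set $E$ is *thick* if its intersections with all intervals of some fixed length have measure bounded below by a positive number. The Logvinenko–Sereda theorem states that then $\|f\|_p\le C\|\chi_Ef\|_p$ on $\mathcal B^p_b$, with $C$ depending on $E$, $b$ and $p$; see [12].

**Corollary 3.2.** *Let $0<\rho<1$.*

*(i) If $\sin(\pi/p)>\dfrac\rho{1-\rho}$, then (3.1) is convergent in $L^p$ for every set $T$ with $D(T)\le\rho$.*

*(ii) If $\sin(\pi/p)\le\dfrac{\sin\pi\rho}{\pi(1-\rho)}$, then there is a set $T$ with $D(T)=\rho$ for which it is not.*

*(iii) For each $T$ with thick complement, (3.1) is convergent for all $p$ in an open interval containing $2$. The only exponent for which it is convergent for all such $T$ is $p=2$.*

**Proof:** Part (i) is contained in Theorem 3.1.

For (ii), note that the hypothesis forces $p\ne2$, and take $T=X+(-\rho/2,\rho/2)$. Then $D(T)=\rho$, and Lemma 2.1 applies with $a_0=\rho$ and $a_1=\pi^{-1}\sin\pi\rho$. The hypothesis says that $a_0+a_1\csc(\pi/p)\ge1$.

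If the complement of $T$ is thick, the Logvinenko–Sereda theorem gives $\Lambda(T)<1$. So (3.2) holds for $p$ near $2$. On the other hand, the sets in (ii) have thick complements, and the bound in (ii) tends to $1$ as $\rho\to1$. This proves (iii). ■

The ratio of the bounds in (i) and (ii) is $1+O(\rho^2)$ as $\rho\to0$. We have not determined the exact threshold for sets at a fixed $\rho$. The failure in (ii) belongs to the method, since the Logvinenko–Sereda theorem shows that the remaining data still determine the signal stably in $L^p$.

Now suppose that no data are discarded, but that they are trusted unequally according to a weight $1\le w\le\kappa$. The least squares fit of a band-limited signal to data $y$ solves the normal equation $S_wf=P(wy)$. Here the critical exponents can be found exactly.

**Theorem 3.2.** *Let $\kappa>1$ and let $\beta$ be given by (1.1). Then $S_w$ is invertible on $\mathcal B^p$ for every measurable $w$ with $1\le w\le\kappa$ if and only if*
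$$
\Big|\frac1p-\frac12\Big|<\frac\beta\pi. \tag{3.3}
$$
*In that case $\|S_w^{-1}\|$ is bounded in terms of $p$ and $\kappa$.*

**Proof:** Condition (3.3) says that $\tau_p<\tan\beta$. Choose $b>\pi$ so that $\tau=\tau_pb/\pi$ is still less than $\tan\beta$. For $f\in\mathcal B^2_b$ we have $F=|f|^2\in\mathcal B^1_{2b}$ and
$$
\operatorname{Re}\Big(f\,\overline{(f\pm\tau_pf'/\pi)}\Big)=F\pm\frac{\tau F'}{2b}.
$$
So (2.14) gives (2.4), with $\delta>0$ depending only on $p$ and $\kappa$. Theorem 2.1 proves sufficiency and the uniform bound.

For necessity, let $w_0$ be $2\pi$-periodic, equal to $\kappa$ for $|x-\pi|<\beta$ and to $1$ on the rest of $[0,2\pi]$. By (1.1), its Fourier coefficients satisfy
$$
a_0=\frac{\kappa-1}\pi\tan\beta,\qquad a_{\pm1}=-\frac{\kappa-1}\pi\sin\beta=-a_0\sin\pi\gamma. \tag{3.4}
$$
Let $w(t)=w_0(2\pi t)$ for $t\ge0$ and $w(t)=w_0(2\pi t+\pi)$ for $t<0$. If (3.3) fails, then $p\neq2$ and $\csc\pi\gamma\le\csc(\pi/p)$. By Lemma 2.1, the spectrum of $S_w$ contains $a_0+a_1\csc\pi\gamma=0$. ■

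The extremal weight takes only two values. So for $0<\lambda<1$, the damped recovery operator $(I-\lambda S_T)^{-1}$ exists on $\mathcal B^p$ for every measurable $T$ if and only if (3.3) holds with $\kappa=1/(1-\lambda)$.

## 4. Orthogonal polynomials

We now work on the unit circle, with $z=e^{ix}$ and norms taken with respect to $dx/2\pi$. Let $\varphi_n$ be the orthonormal polynomial of degree $n$ for the measure $w\,dx/2\pi$.

**Theorem 4.1.** *Let $\kappa>1$ and let $\gamma$ be given by (1.1). There are constants $c,C>0$, depending only on $\kappa$, such that*
$$
cn^\gamma\le\sup_{1\le w\le\kappa}\|\varphi_n\|_\infty\le Cn^\gamma,\qquad n\ge1. \tag{4.1}
$$
*Moreover, $\sup_n\sup_{1\le w\le\kappa}\|\varphi_n\|_p$ is finite if and only if $p<1/\gamma$.*

**Proof:** Let $\Phi$ be the monic orthogonal polynomial of degree $n$, and let $\Phi^*=z^n\overline\Phi$ on the circle. Write $\Pi$ for the Fourier projection onto the span of $1,z,\dots,z^n$. By the extremal property of $\Phi$, the number $\sigma=\int|\Phi|^2w\,dx/2\pi$ lies in $[1,\kappa]$. So it suffices to estimate $\Phi=\sigma^{1/2}\varphi_n$. Orthogonality gives
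$$
\Pi(w\Phi)=\sigma z^n,\qquad \Pi(w\Phi^*)=\sigma. \tag{4.2}
$$

*The bound in $L^p$.* It is enough to take $2\le p<1/\gamma$, so that (3.3) holds. With $\chi$ as in the proof of Theorem 2.1, put
$$
x=\frac{2\pi t}{n+1},\qquad f(t)=\chi(t/L)e^{-inx/2}\Phi(e^{ix}),
$$
and regard $w$ as a function of $t$. The frequency in $t$ of $e^{i(j-n/2)x}$ lies in $(-\pi,\pi)$ for $0\le j\le n$. For all other integers $j$ it lies outside $[-\pi,\pi]$.

So for large $L$ we have $f\in\mathcal B^p$, and (4.2) gives $S_wf=\sigma\chi(t/L)e^{inx/2}$. Apply Theorem 3.2, divide by $L^{1/p}$, and let $L\to\infty$. This gives $\|\Phi\|_p\le C$, with $C$ depending only on $p$ and $\kappa$.

*The upper bound in (4.1).* Let $A$ be $\Phi+\Phi^*$ or $i(\Phi-\Phi^*)$. It suffices to show that $\|A\|_\infty\le Cn^\gamma$, and we may suppose that $A\ne0$.

On the circle $A=z^n\overline A$, and $\|A\|_2\le C$. By (4.2), $w\overline A$ has no frequencies strictly between $-n$ and $0$. If $E\in H^2$ is its part with nonnegative frequencies, then $\|E\|_2\le C$ and
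$$
w\overline A=E+\overline{z^nE}. \tag{4.3}
$$
Hence $w\overline AB=2\operatorname{Re}(EB)$ for every polynomial $B$ with $B=z^n\overline B$ on the circle.

Put $F=|A|^2$ and $\Psi=2EA$. We take $B=A$, and then
$$
B=i(2zA'-nA)=2e^{inx/2}\frac d{dx}\big(e^{-inx/2}A\big),
$$
for which $\overline AB=F'$. Here $A'$ is the derivative in $z$ and $F'$ is the derivative in $x$. Writing $\langle\cdot\rangle_z$ for the Poisson integral at a point $z$ of the disc, we obtain
$$
\langle wF\rangle_z=\operatorname{Re}\Psi(z),\qquad \langle wF'\rangle_z=n\operatorname{Im}\Psi(z)-4\operatorname{Im}\big(zE(z)A'(z)\big). \tag{4.4}
$$

Let $r=|z|\le e^{-1/n}$. Taking the Poisson integral of (4.3), and using Cauchy's formula for $A'$, we get
$$
(1-r^n)|E(z)|\le\kappa\langle F\rangle_z^{1/2},\qquad (1-r^2)|A'(z)|\le\langle F\rangle_z^{1/2}.
$$
Since $w\ge1$, it follows that
$$
|E(z)A'(z)|\le\frac C{1-r}\operatorname{Re}\Psi(z). \tag{4.5}
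$$

To estimate $\langle wF'\rangle_z$, write the Poisson kernel as
$$
\mathcal P_r=(1-r)^2\sum_{l\ge0}(l+1)r^lK_l,
$$
where $K_l\ge0$ is the Fejér kernel of degree $l$, centred at $\arg z$. Apply (2.15) to each $FK_l$, which has degree at most $n+l$, and sum. This gives
$$
\Big|\int w(F\mathcal P_r)'\Big|\le\cot\beta\int wF\Big(n\mathcal P_r+r\,\partial_r\mathcal P_r+\frac{2r}{1-r}\mathcal P_r\Big).
$$
Both $|\partial_r\mathcal P_r|$ and $|\mathcal P_r'|$ are at most $C\mathcal P_r/(1-r)$. Therefore
$$
|\langle wF'\rangle_z|\le\Big(n\cot\beta+\frac C{1-r}\Big)\operatorname{Re}\Psi(z).
$$
Now $\operatorname{Re}\Psi>0$ and $\cot\beta=\tan\pi\gamma$. So by (4.4) and (4.5),
$$
|\arg\Psi(z)|\le\pi\gamma+\frac C{n(1-|z|)},\qquad |z|\le e^{-1/n}. \tag{4.6}
$$

Fix $|z_0|=1$. For $\operatorname{Re}\zeta\ge0$, put
$$
z(\zeta)=z_0\exp\big(-(1+\zeta^{1/2}+\zeta)/n\big),\qquad \ell(\zeta)=\log\Psi(z(\zeta)).
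$$
Since $|z(\zeta)|\le e^{-1/n}$, the function $\ell$ is bounded and continuous on the closed half-plane and analytic inside it. For real $s$,
$$
n(1-|z(is)|)\ge\tfrac12\min\big(n,\,1+\sqrt{|s|/2}\big).
$$
So (4.6) gives
$$
|\operatorname{Im}\ell(is)|\le\pi\gamma+C(1+|s|)^{-1/2}+C/n.
$$
By the conjugate Poisson formula,
$$
|\operatorname{Re}\ell(1)-\operatorname{Re}\ell(n)|\le\frac1\pi\int_{\mathbb R}|\operatorname{Im}\ell(is)|\Big(\frac{|s|}{s^2+1}-\frac{|s|}{s^2+n^2}\Big)ds\le2\gamma\log n+C.
$$
As $|z(n)|\le1/e$, the $H^2$ bounds on $E$ and $A$ give $|\Psi(z(n))|\le C$. Since $z_0$ was arbitrary,
$$
|A(z)|^2\le\langle F\rangle_z\le|\Psi(z)|\le Cn^{2\gamma},\qquad |z|=e^{-3/n}.
$$
The maximum of a polynomial of degree at most $n$ on the unit circle is at most $e^3$ times its maximum on this circle. Hence $\|A\|_\infty\le Cn^\gamma$.

*The lower bounds.* Let $w_0$ and $a_k$ be as in the proof of Theorem 3.2, and put $\epsilon=\operatorname{sgn}x$ for $|x|<\pi$. Define
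$$
w(x)=\begin{cases}w_0(nx),&0<x<\pi,\\ w_0(nx+\pi),&-\pi<x<0,\end{cases}
$$
so that $w=\sum_ka_k\epsilon^kz^{kn}$ in $L^2$. We compare $\Phi$ with
$$
f=G+z^n\overline G,\qquad G(z)=e^{-i\pi/4}\Big(\frac{1+z}{1-z}\Big)^\gamma.
$$
Since $\int|G'(re^{ix})|\,dx\le C(1-r)^{-\gamma}$, the Taylor coefficients of $G$ are $O(j^{\gamma-1})$. As $\gamma<\frac12$, this gives
$$
\|f-\Pi f\|_2\le Cn^{\gamma-1/2}. \tag{4.7}
$$

We have, with convergence in $L^1$,
$$
wf=\sum_kz^{kn}U_k,\qquad U_k=a_k\epsilon^kG+a_{k-1}\epsilon^{k-1}\overline G.
$$
On the circle, (2.9) holds with $\vartheta=\gamma$. So by (3.4),
$$
U_0=ia_1\overline G\cot\pi\gamma,\qquad U_1=\overline{U_0}.
$$
Since $G$ is analytic, $\Pi(U_0+z^nU_1)=\omega+\overline\omega z^n$, where the constant $\omega$ depends only on $\kappa$.

For $k\ne0,1$, (2.9) shows that $U_k$ is a combination of $G$ and $\overline G$ with coefficients $O(1/|k|)$. Also $|j-kn|\ge|k|n/2$ for $0\le j\le n$. Together these terms therefore contribute at most
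$$
Cn^{\gamma-1}\sum_{k\ne0}|k|^{\gamma-2}\le Cn^{\gamma-1}
$$
to each coefficient of $\Pi(wf)$. Hence
$$
\|\Pi(wf)-\omega-\overline\omega z^n\|_2\le Cn^{\gamma-1/2}. \tag{4.8}
$$

By (4.2), the polynomial $A=(\omega\Phi^*+\overline\omega\Phi)/\sigma$ satisfies $\Pi(wA)=\omega+\overline\omega z^n$. On the circle, $|A|\le C|\Phi|$. Because $w\ge1$, we have $\|B\|_2\le\|\Pi(wB)\|_2$ for every polynomial $B$ of degree at most $n$. Taking $B=A-\Pi f$ and using (4.7) and (4.8), we get
$$
\|A-f\|_2\le Cn^{\gamma-1/2}.
$$

For $0<x<\pi$,
$$
|f|=2\big(\cot\tfrac x2\big)^\gamma\,\big|\cos(\tfrac{nx}2-\arg G)\big|,
$$
and $\arg G$ is constant there. So $\int_y^{2y}|f|^2dx\ge cy^{1-2\gamma}$ for $2\pi/n\le y\le1$. If $L$ is a sufficiently large constant depending on $\kappa$, it follows that
$$
\int_y^{2y}|\Phi|^2dx\ge cy^{1-2\gamma},\qquad L/n\le y\le1. \tag{4.9}
$$
Taking $y=L/n$ gives $\|\Phi\|_\infty\ge cn^\gamma$ for $n\ge L$. For smaller $n$ it is enough that $\|\Phi\|_\infty\ge1$.

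Finally let $p=1/\gamma$. By (4.9) and Hölder's inequality, $\int_y^{2y}|\Phi|^pdx\ge c$. Summing over dyadic $y$ gives $\|\Phi\|_p^p\ge c\log n$ for large $n$. So there is no uniform bound for any $p\ge1/\gamma$. ■

The exponent $\gamma$ increases from $0$ to $\frac12$ with $\kappa$. From (1.1),
$$
\gamma\sim\frac{\kappa-1}{\pi^2}\quad(\kappa\to1),\qquad \frac12-\gamma\sim\Big(\frac3{\pi^2\kappa}\Big)^{1/3}\quad(\kappa\to\infty).
$$
The second formula gives the rate at which the exponent $\frac12$ of [2] is approached as the upper bound on the weight is removed.

## References

[1] M. Alexis, A. Aptekarev and S. Denisov, Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials, *Int. Math. Res. Not.* (2022), 5935–5972.

[2] A. Aptekarev, S. Denisov and D. Tulyakov, On a problem by Steklov, *J. Amer. Math. Soc.* 29 (2016), 1117–1165.

[3] A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed., Springer, 2006.

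[4] S. Denisov, The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$, *Sb. Math.* 209 (2018), 985–1018.

[5] S. Denisov and K. Rush, Orthogonal polynomials on the circle for the weight $w$ satisfying conditions $w,w^{-1}\in\mathrm{BMO}$, *Constr. Approx.* 46 (2017), 285–303.

[6] D. L. Donoho and B. F. Logan, Signal recovery and the large sieve, *SIAM J. Appl. Math.* 52 (1992), 577–591.

[7] D. L. Donoho and P. B. Stark, Uncertainty principles and signal recovery, *SIAM J. Appl. Math.* 49 (1989), 906–931.

[8] H. G. Feichtinger and K. Gröchenig, Iterative reconstruction of multivariate band-limited functions from irregular sampling values, *SIAM J. Math. Anal.* 23 (1992), 244–261.

[9] R. W. Gerchberg, Super-resolution through error energy reduction, *Optica Acta* 21 (1974), 709–720.

[10] S. S. Goh and T. N. T. Goodman, Uncertainty principles in Banach spaces and signal recovery, *J. Approx. Theory* 143 (2006), 26–35.

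[11] I. Gohberg and N. Krupnik, *One-Dimensional Linear Singular Integral Equations*, Vols. I and II, Birkhäuser, 1992.

[12] V. Havin and B. Jöricke, *The Uncertainty Principle in Harmonic Analysis*, Springer, 1994.

[13] H. Helson and G. Szegő, A problem in prediction theory, *Ann. Mat. Pura Appl.* 51 (1960), 107–138.

[14] B. Hollenbeck and I. E. Verbitsky, Best constants for the Riesz projection, *J. Funct. Anal.* 175 (2000), 370–392.

[15] H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, *J. London Math. Soc.* (2) 8 (1974), 73–82.

[16] M. Z. Nashed and Q. Sun, Sampling and reconstruction of signals in a reproducing kernel subspace of $L^p(\mathbb R^d)$, *J. Funct. Anal.* 258 (2010), 2422–2452.

[17] A. Papoulis, A new algorithm in spectral analysis and band-limited extrapolation, *IEEE Trans. Circuits Syst.* 22 (1975), 735–742.

[18] E. A. Rakhmanov, On Steklov's conjecture in the theory of orthogonal polynomials, *Mat. Sb.* 108 (1979), 581–608.
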